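\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rad}{rad}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\JJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ch}[1]{[\![#1]\!]}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\ip[2]{\langle}{\rangle}{#1,#2}

\title{Matrix Deviation for Polynomials and the\\ Concentration of Dependent Simple Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

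\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a random matrix with i.i.d.\ subgaussian rows, and let $P$ be any polynomial with values in a normed space. We show that a bound of Adamczak--Wolff type on the $q$-th moment of $P(Av)-\E P(Av)$ holds uniformly over $v$ in any bounded set $T$, once $q$ exceeds the effective dimension of $T$. The constants depend only on the degree and the subgaussian norm. For Gaussian matrices the bound is two-sided for every polynomial, if $T$ lies on the unit sphere or is convex and contains the origin. The sharp concentration inequality for simple tensors is the case $P(x)=\sum_i x_i^p$. We deduce dimension-free bounds for moment tensors of moving averages with scalar coefficients, allowing long memory. A variant of the argument covers dependent subgaussian samples with the convex concentration property.
\end{abstract}

\section{Introduction}

Let $Z$ be a random vector in $\R^d$ that satisfies
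\begin{equation}\label{eq:subg}
\norm{\ip{Z}{v}}_{\psi_2}\le K\norm{v}_2\quad\text{for all } v\in\R^d,
\end{equation}
where $\norm{\xi}_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. Let $A$ be the $N\times d$ matrix whose rows $Z_1,\dots,Z_N$ are i.i.d.\ copies of $Z$. We measure a bounded set $T\subset\R^d$, $T\ne\{0\}$, by
\[
\rad(T)=\sup_{v\in T}\norm v_2,\quad
\gamma(T)=\E\sup_{v\in T}\abs{\ip gv},\quad
q(T)=\max\Big\{2,\frac{\gamma(T)^2}{\rad(T)^2}\Big\}.
\]
Here and below, $g,g_1,g_2,\dots$ are independent standard Gaussian vectors of the appropriate dimension. We call $q(T)\asymp\gamma(T)^2/\rad(T)^2$ the effective dimension of $T$. Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} proved that, for integers $p\ge2$,
\begin{equation}\label{eq:ACS}
\E\sup_{v\in T}\abs[\Big]{\sum_{i=1}^N\big(\ip{Z_i}{v}^p-\E\ip Zv^p\big)}
\lesssim_{K,p}\gamma(T)^p+\sqrt N\,\gamma(T)\rad(T)^{p-1}.
\end{equation}
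Abdalla and Vershynin \cite{AV} found a short proof based on a matrix deviation inequality. For the ellipsoid $T=\Sigma^{1/2}B_2^d$, this bounds the error of an empirical moment tensor in the norm $\norm S=\sup_{\norm v_2\le1}\abs{\ip{S}{v^{\otimes p}}}$ through the effective rank $r(\Sigma)=\tr(\Sigma)/\norm\Sigma$.

There is a suggestive way to read \eqref{eq:ACS}. For a single unit vector $v$, the $L^q$ norm of the sum is $\lesssim_{K,p} q^{p/2}+\sqrt{Nq}$. When $\rad(T)=1$, the right side of \eqref{eq:ACS} is this expression at $q=q(T)$. So the supremum costs no more than a union bound over $e^{q(T)}$ points. Is this a special property of the polynomial $\sum_ix_i^p$, or does it hold for all polynomials of $Av$? The question arises as soon as the data are dependent: the empirical moments of a moving average are polynomials in the innovations, but they are not sums of independent terms.

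In degree one, the answer is given by the subgaussian Chevet inequality (see \cite[Chapter 8]{V}). For real quadratic forms there are the results of \cite{KMR,LMPV,JLPY,M}. In higher degree, the moments at a single point are understood through the work of Lata{\l}a \cite{L} and of Adamczak and Wolff \cite{AW}. These moments grow like $q^{p/2}$, so direct chaining leads to Talagrand's functional $\gamma_{2/p}(T)$, which $\gamma(T)$ and $\rad(T)$ do not control. The dimension-free tensor bounds that we know in higher degree, including the recent ones in \cite{CS,ORT}, are for independent samples. Dependent samples were treated for $p=2$ in \cite{HL,NAI}.

We show that the principle holds for every polynomial. Let $E$ be a real normed space and $P:\R^N\to E$ a polynomial. Its expected derivatives
\[
D_k(v)\coloneqq\E\,\nabla^kP(Av)
\]
are symmetric $k$-linear maps from $(\R^N)^k$ to $E$. For any $k$-linear map $D$, put
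\[
\ch{D}_q\coloneqq\big(\E\norm{D(g_1,\dots,g_k)}^q\big)^{1/q}.
\]

\begin{theorem}[Matrix deviation for polynomials]\label{thm:main}
Let $A$ have i.i.d.\ rows satisfying \eqref{eq:subg}, let $P:\R^N\to E$ be a polynomial of degree at most $p$, and let $T\subset\R^d$ be bounded. Then, for every $q\ge q(T)$,
\begin{equation}\label{eq:main}
\Big(\E\sup_{v\in T}\norm{P(Av)-\E P(Av)}^q\Big)^{1/q}
\lesssim_{K,p}\sum_{k=1}^p\rad(T)^k\sup_{v\in T}\ch{D_k(v)}_q.
\end{equation}
\end{theorem}

The constant does not depend on $N$, $d$, $q$ or $E$, and the entries within a row may be dependent. When $T$ is one point and $E=\R$, this is the inequality of \cite{AW} for i.i.d.\ subgaussian variables. For Gaussian matrices, the theorem is sharp for each individual polynomial.

\begin{theorem}[Gaussian converse]\label{thm:lower}
Let $A$ have i.i.d.\ $N(0,1)$ entries and let $P$ be as above. Assume that $T\subset S^{d-1}$, or that $T$ is bounded, convex and contains the origin. Then, with $q=q(T)$,
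\[
\E\sup_{v\in T}\norm{P(Av)-\E P(Av)}\asymp_p\sum_{k=1}^p\rad(T)^k\sup_{v\in T}\ch{D_k(v)}_q .
\]
If $T\subset S^{d-1}$, both sides are also comparable to $(\E\norm{P(g)-\E P(g)}^q)^{1/q}$.
\end{theorem}

For real polynomials the bound is explicit. Given a partition $\JJ$ of $[k]$ and a real array $D=(D_i)_{i\in[N]^k}$, let
\[
\norm D_\JJ=\sup\Big\{\sum_{i\in[N]^k}D_i\prod_{J\in\JJ}u^J_{i_J}:\ u^J\in\R^{[N]^J},\ \norm{u^J}_2\le1\Big\}.
\]
Lata{\l}a's theorem \cite{L} states that $\ch D_q\asymp_k\sum_\JJ q^{\abs\JJ/2}\norm D_\JJ$ for all $q\ge2$. Substituting this gives the following.

\begin{corollary}\label{cor:real}
In the setting of Theorem \ref{thm:main} with $E=\R$,
\[
\E\sup_{v\in T}\abs{P(Av)-\E P(Av)}\lesssim_{K,p}
\sum_{k=1}^p\sum_{\JJ}\gamma(T)^{\abs\JJ}\rad(T)^{k-\abs\JJ}\sup_{v\in T}\norm{D_k(v)}_\JJ,
\]
where $\JJ$ runs over the partitions of $[k]$. In the setting of Theorem \ref{thm:lower}, the inequality can be reversed.
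\end{corollary}

For $P(x)=\sum_ix_i^p$, the tensor $D_k(v)$ is a multiple of $\sum_ie_i^{\otimes k}$. The latter has $\JJ$-norm $\sqrt N$ if $\abs\JJ=1$ and $1$ otherwise, so we recover \eqref{eq:ACS}. The choice $P(x)=\sum_t(Bx)_t^p$ gives a result for time series.

\begin{corollary}[Moving averages]\label{cor:ma}
Let $Y_1,\dots,Y_n$ be i.i.d.\ copies of a mean-zero vector $Y$ with covariance $\Sigma$ such that $\norm{\ip Yv}_{\psi_2}\le K\norm{\ip Yv}_{L^2}$ for all $v$. Let $B=(b_{ts})$ be an $N\times n$ matrix whose rows are unit vectors. Put $X_t=\sum_sb_{ts}Y_s$, $R=BB^{\mathsf T}$ and $r=r(\Sigma)$. Then, for every integer $p\ge2$,
\begin{multline*}
\E\norm[\Big]{\sum_{t=1}^N\big(X_t^{\otimes p}-\E X_t^{\otimes p}\big)}\\
\lesssim_{K,p}\norm\Sigma^{p/2}\Big(\sqrt r\,\norm R_F+r\norm R+r^{p/2}\norm B_{2\to p}^p+\sqrt{rN\norm R}\Big).
\end{multline*}
If $p$ is even and $Y$ is symmetric, the last term can be omitted. If $p$ is even and $Y$ is Gaussian, the resulting three-term bound is two-sided for every $B$.
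\end{corollary}

For example, let $p$ be even, let $Y$ be Gaussian with $\norm\Sigma=1$, and suppose that $R_{st}\asymp(1+\abs{s-t})^{-\alpha}$ with $\alpha\in(0,1)\setminus\{1/2,2/p\}$. This series has long memory, and we obtain
\begin{equation}\label{eq:long}
\E\norm[\Big]{\frac1N\sum_{t=1}^N X_t^{\otimes p}-\E X_1^{\otimes p}}
\asymp_{p,\alpha}\sqrt{\frac rN}+\frac{r^{p/2}}N+\frac r{N^\alpha}+\Big(\frac r{N^\alpha}\Big)^{p/2}.
\end{equation}
So the error tends to zero exactly when $N\gg r^{\max\{p/2,\,1/\alpha\}}$.

Our last result concerns sums of powers and needs no linear model for the dependence. We say that a random matrix $A$ has \emph{convex concentration with parameter $\tau$} if $\norm{f(A)-\E f(A)}_{\psi_2}\le\sqrt\tau$ for every convex function $f$ that is $1$-Lipschitz in the Frobenius norm. Quadratic forms were studied under this assumption by Adamczak \cite{A}.

\begin{theorem}[Dependent rows]\label{thm:cc}
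Let $A$ have convex concentration with parameter $\tau$, and let each of its rows $Z_i$ satisfy \eqref{eq:subg}. The rows need not be independent or identically distributed. Then, for every bounded $T\subset\R^d$ and integer $p\ge2$,
\[
\E\sup_{v\in T}\abs[\Big]{\sum_{i=1}^N\big(\ip{Z_i}v^p-\E\ip{Z_i}v^p\big)}
\lesssim_{K,p}\tau\gamma(T)^p+\sqrt{\tau N}\,\gamma(T)\rad(T)^{p-1}.
\]
\end{theorem}

After division by $N$, this is the i.i.d.\ bound for $N/\tau$ samples. Neither term can be improved in general: repeat each point of a Gaussian sample $\tau$ times and use Theorem \ref{thm:lower}. The theorem applies to any centered Gaussian sequence with isotropic terms, with $\tau$ of the order of the operator norm of the joint covariance. It also applies, with $K\lesssim1$ and $\tau\lesssim1/\eta$, to the centered states of a Markov chain $Z_{i+1}=F(Z_i)+\sqrt\eta\,g_{i+1}$ with a fixed starting point and a $(1-\eta)$-Lipschitz map $F$. Indeed, each state is a $1$-Lipschitz function of the noise, and the trajectory is an $\eta^{-1/2}$-Lipschitz function of it.

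\section{Matrix Deviation for Polynomials}

In the proofs, implicit constants may depend on $K$ and on the degree, and on nothing else. Products, powers and absolute values of vectors in $\R^N$ are taken coordinatewise. We write $\eps$ for a vector of independent random signs, independent of everything else. A seminorm $\omega$ on $\R^N$ is \emph{monotone} if $\abs x\le\abs y$ implies $\omega(x)\le\omega(y)$.

For Gaussian $A$, Theorem \ref{thm:main} can be obtained by decoupling and repeated use of Chevet's inequality. For general rows, decoupling separates different rows but not the powers of a single row. The following extension of Chevet's inequality deals with these powers.

\begin{proposition}[Chevet inequality for powers]\label{prop:powers}
Let $A$ have independent rows satisfying \eqref{eq:subg}, let $T\subset B_2^d$ and let $q\ge\max\{2,\gamma(T)^2\}$. For every seminorm $\omega$ on $\R^N$ and every integer $m\ge1$,
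\[
\norm[\Big]{\sup_{v\in T}\omega\big(\eps(Av)^m\big)}_{L^q}\lesssim_{K,m}\norm[\big]{\omega(\eps\abs g^m)}_{L^q}.
\]
\end{proposition}

As in \cite{M,ACS,AV}, we split each increment of a chain into two parts, and use the random signs for only one of them. In \cite{AV}, the split comes from order statistics, and the remaining factor is controlled by $\sup_v\norm{Av}_{2(p-1)}$. Neither device is adapted to a general $\omega$. We replace both by a single seminorm $\nu$ built from $\omega$ and $q$. We need two standard lemmas, which are proved in Appendix \ref{app}.

\begin{lemma}[Chains]\label{lem:chain}
Let $T\subset B_2^d$ be a finite set containing $0$, let $q\ge\max\{2,\gamma(T)^2\}$, and define the integer $s_0$ by $q\le2^{s_0}<2q$. There are maps $\pi_s:T\to T$, $s\ge s_0$, such that $\pi_{s_0}v=0$, $\pi_sv=v$ for large $s$, and
\begin{equation}\label{eq:length}
\sum_{s\ge s_0}\sqrt{2^s/q}\;\norm{\pi_{s+1}v-\pi_sv}_2\lesssim1\quad\text{for all }v\in T.
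\end{equation}
Call a pair $(\pi_sv,\pi_{s+1}v)$ of distinct points a \emph{link of level $s$}. Let $b\ge4$, and attach to each link of level $s$ a random variable $\zeta\ge0$ with $\norm\zeta_{L^{b2^s}}\le1$. Then the maximum of these variables over all links of all levels has $L^{bq/2}$ norm bounded by an absolute constant.
\end{lemma}

\begin{lemma}[Gaussian domination]\label{lem:gauss}
Let $\omega$ be a seminorm on $\R^N$ and $q\ge2$.
\begin{enumerate}
\item[(a)] $\omega(x)\lesssim q^{-1/2}\norm{\omega(g)}_{L^q}\norm x_2$ for all $x\in\R^N$.
\item[(b)] $\norm{\omega(\eps\abs g^j)}_{L^q}\lesssim_m\norm{\omega(g_1\cdots g_m)}_{L^q}$ for integers $m\ge1$ and $0\le j\le m$.
\item[(c)] Let $\omega$ be monotone and let $y$ have independent coordinates with $\norm{y_i}_{\psi_2}\le K$. Then the Euclidean distance from $y$ to $\{x:\omega(x)\le CK\,\E\omega(g)\}$ has $\psi_2$ norm at most $CK$, where $C$ is an absolute constant.
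\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:powers}]
We may assume that $T$ is finite and contains $0$. Fix the chains from Lemma \ref{lem:chain}.

\smallskip
\emph{Step 1: An auxiliary seminorm.} For $x\in\R^N$ define
\[
\bar\omega(x)=\big(\E_\eps\,\omega(\eps x)^q\big)^{1/q},\qquad \nu(x)=\bar\omega(\abs x^m)^{1/m}.
\]
The seminorm $\bar\omega$ is even in each coordinate, hence monotone. It follows that $\nu^m$ is convex. Thus $\nu$ is homogeneous and has convex sublevel sets, so it is a monotone seminorm too. Put $\lambda=\norm{\nu(g)}_{L^{mq}}$. The right side of the inequality we are proving equals $\lambda^m$.

\smallskip
\emph{Step 2: Splitting the links.} For a link $(u,u')$ of level $s$, let $\delta=\norm{u'-u}_2$ and write
\begin{equation}\label{eq:link}
(Au')^m-(Au)^m=\delta\,yh,\qquad y=\frac{A(u'-u)}\delta,\quad h=\sum_{j=0}^{m-1}(Au)^j(Au')^{m-1-j}.
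\end{equation}
The coordinates of $y$ are independent and have $\psi_2$ norms at most $K$. Let $y'$ be the point of the convex set $\{\nu\le CK\lambda\}$ nearest to $y$, and let $y''=y-y'$. By Lemma \ref{lem:gauss}(c),
\[
\nu(y')\lesssim\lambda,\qquad\norm[\big]{\norm{y''}_2}_{\psi_2}\lesssim1 .
\]
The vectors $y'$, $y''$ and $h$ do not depend on $\eps$. Taking maxima over all links of all levels, and setting $0/0=0$, define
\[
U=\max\,2^{-s/2}\norm{y''}_2,\qquad V=\max\sqrt{\frac q{2^s}}\;\frac{\omega(\eps y'h)}{\bar\omega(y'h)} .
\]
The Khintchine--Kahane inequality with the hypercontractive constant (see \cite{DG}) says that $\norm{\omega(\eps x)}_{L^Q}\le\sqrt{(Q-1)/(q-1)}\,\bar\omega(x)$ for $Q\ge q$. Use it conditionally on $A$ with $Q=b2^s$ and $b=2(m+1)$. We see that every term of level $s$ in either maximum has $L^{b2^s}$ norm $\lesssim1$. Lemma \ref{lem:chain} gives
\begin{equation}\label{eq:UV}
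\norm U_{L^{(m+1)q}}+\norm V_{L^{(m+1)q}}\lesssim1 .
\end{equation}

\smallskip
\emph{Step 3: A uniform bound on $\nu(Av)$.} By Lemma \ref{lem:gauss}(a), and since $2^s\ge q$, each link of level $s$ satisfies
\[
\nu(y)\le\nu(y')+\nu(y'')\lesssim\lambda(1+U)\sqrt{2^s/q}.
\]
Summing along the chains and using \eqref{eq:length}, we get
\begin{equation}\label{eq:Phi}
\Phi\coloneqq\sup_{v\in T}\nu(Av)\lesssim\lambda(1+U).
\end{equation}
Young's inequality gives $\abs{xh}\lesssim\abs x^m+\abs{Au}^m+\abs{Au'}^m$ for every $x\in\R^N$. By monotonicity,
\begin{equation}\label{eq:young}
\bar\omega(xh)\lesssim\nu(x)^m+\Phi^m .
\end{equation}

\smallskip
\emph{Step 4: Summing the links.} The definition of $V$ and \eqref{eq:young} with $x=y'$ give
\[
\omega(\eps y'h)\lesssim V\sqrt{2^s/q}\,(\lambda^m+\Phi^m).
\]
For the other part, fix $A$ and consider the seminorm $x\mapsto\omega(xh)$. By the symmetry of $g$ and \eqref{eq:young} with $x=g$,
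\[
\big(\E_g\,\omega(gh)^q\big)^{1/q}=\big(\E_g\,\bar\omega(gh)^q\big)^{1/q}\lesssim\lambda^m+\Phi^m .
\]
Hence Lemma \ref{lem:gauss}(a), applied to this seminorm at the point $\eps y''$, gives
\[
\omega(\eps y''h)\lesssim U\sqrt{2^s/q}\,(\lambda^m+\Phi^m).
\]
Insert both bounds in \eqref{eq:link} and sum along the chains. By \eqref{eq:length} and \eqref{eq:Phi},
\[
\sup_{v\in T}\omega\big(\eps(Av)^m\big)\lesssim(U+V)(\lambda^m+\Phi^m)\lesssim\lambda^m(1+U+V)^{m+1}.
\]
Take $L^q$ norms and use \eqref{eq:UV}.
\end{proof}

We now pass from powers to polynomials. Sorting the terms by coincidences of indices, and comparing powers with products of Gaussians, follows \cite{AW}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $T$ by $T/\rad(T)$ and $P$ by $P(\rad(T)\,\cdot)$, we may assume that $\rad(T)=1$. Passing to finite subsets, it suffices to prove \eqref{eq:main}, without the factors $\rad(T)^k$, for finite $T\subset B_2^d$ and $q\ge\max\{2,\gamma(T)^2\}$.

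\smallskip
\emph{Step 1: Appell expansion.} For $v\in T$, define the Appell polynomials $a^v_j$ by
\[
\sum_{j\ge0}a_j^v(x)\frac{t^j}{j!}=\frac{e^{tx}}{\E e^{t\ip Zv}} .
\]
Then $a_0^v=1$, the polynomial $a_j^v$ has degree $j$ and coefficients bounded in terms of $K$ and $j$, and $\E a_j^v(\ip Zv)=0$ for $j\ge1$. Every polynomial satisfies
\[
P(x)=\sum_{\beta}\frac{\E\,\partial^\beta P(Av)}{\beta!}\prod_{n=1}^Na^v_{\beta_n}(x_n),
\]
where $\beta$ runs over multi-indices. Indeed, this holds for $e^{\ip tx}$ by independence, and comparing coefficients in $t$ gives it for monomials. For $i\in[N]^k$, let $\beta_n(i)$ be the number of times $n$ occurs in $i$. Then
\begin{equation}\label{eq:appell}
\begin{gathered}
P(Av)-\E P(Av)=\sum_{k=1}^p\frac1{k!}W_v\big(D_k(v)\big),\\
W_v(D)\coloneqq\sum_{i\in[N]^k}D_i\prod_{n=1}^Na^v_{\beta_n(i)}\big(\ip{Z_n}v\big).
\end{gathered}
\end{equation}

\smallskip
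\emph{Step 2: Freezing the coefficients.} Since the rows are i.i.d., the expectation of a monomial $(Av)^\beta$ depends on $\beta$ only through the multiset of its nonzero exponents. The number of such multisets with $\abs\beta\le p$ is bounded in terms of $p$. So the tensors $D_k(v)$, $v\in T$, span a space of dimension $M\lesssim_p1$. Among them, choose a basis $D_k(v_1),\dots,D_k(v_M)$ whose determinant is largest in absolute value. By Cramer's rule, every $D_k(v)$ is a combination of the basis elements with coefficients in $[-1,1]$. As $W_v$ is linear, it suffices to prove that every \emph{fixed} $k$-linear map $D$ satisfies
\begin{equation}\label{eq:goal}
\Big(\E\sup_{v\in T}\norm{W_v(D)}^q\Big)^{1/q}\lesssim\ch D_q .
\end{equation}

\smallskip
\emph{Step 3: Decoupling.} For a partition $\JJ=\{J_1,\dots,J_l\}$ of $[k]$, let $D^\JJ$ be obtained from $D$ by keeping only the entries $D_i$ for which $i$ is constant on each block and takes different values on different blocks. Then $D=\sum_\JJ D^\JJ$. Restricting a tensor to the entries with $i_a=i_b$ does not increase $\ch\cdot_q$, by Jensen's inequality, because the restricted form is
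\[
\E_\eps D(g_1,\dots,\eps g_a,\dots,\eps g_b,\dots,g_k).
\]
Restricting to $i_a\ne i_b$ therefore at most doubles it. Hence $\ch{D^\JJ}_q\lesssim\ch D_q$.

Index the entries of $D^\JJ$ by the values of $i$ on the blocks. This defines an $l$-linear map $H$ whose entries vanish unless their indices are distinct. With $m_j=\abs{J_j}$, and with $a^v_m$ acting coordinatewise,
\[
W_v(D^\JJ)=H\big(a^v_{m_1}(Av),\dots,a^v_{m_l}(Av)\big).
\]
As a function of $v$, this is a sum of the form $\sum f_{n_1\dots n_l}(Z_{n_1},\dots,Z_{n_l})$ over distinct indices, with values in $\ell^\infty(T;E)$. De la Pe\~na's decoupling inequality \cite[Theorem 3.1.1]{DG} bounds the $L^q$ norm of any such sum by $C_l$ times the $L^q$ norm of the same sum with the $l$ arguments drawn from independent copies of the sample. Thus, for independent copies $A_1,\dots,A_l$ of $A$, it remains to bound the $L^q$ norm of
\begin{equation}\label{eq:decoupled}
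\sup_{w_1,\dots,w_l\in T}\norm[\big]{H\big(a^{w_1}_{m_1}(A_1w_1),\dots,a^{w_l}_{m_l}(A_lw_l)\big)} .
\end{equation}

\smallskip
\emph{Step 4: Replacing one argument at a time.} Let $\omega$ be any seminorm and $1\le m\le p$. The coordinates of $a_m^v(Av)$ are independent mean-zero processes. Symmetrization, Proposition \ref{prop:powers} and Lemma \ref{lem:gauss}(b) give
\begin{equation}\label{eq:onestep}
\norm[\Big]{\sup_{v\in T}\omega\big(a_m^v(Av)\big)}_{L^q}
\lesssim\sum_{j=0}^m\norm[\Big]{\sup_{v\in T}\omega\big(\eps(Av)^j\big)}_{L^q}
\lesssim\norm{\omega(g_1\cdots g_m)}_{L^q}.
\end{equation}
Condition on $A_2,\dots,A_l$ and apply \eqref{eq:onestep} to
\[
\omega(x)=\sup_{w_2,\dots,w_l\in T}\norm[\big]{H\big(x,a^{w_2}_{m_2}(A_2w_2),\dots,a^{w_l}_{m_l}(A_lw_l)\big)}.
\]
After taking $q$-th powers and integrating, this replaces the first argument in \eqref{eq:decoupled} by $\prod_{j\in J_1}g_j$, at the cost of a constant factor in the $L^q$ norm. Repeat with the other arguments. We arrive at the $L^q$ norm of
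\[
H\Big(\prod_{j\in J_1}g_j,\dots,\prod_{j\in J_l}g_j\Big)=D^\JJ(g_1,\dots,g_k),
\]
which is $\ch{D^\JJ}_q\lesssim\ch D_q$. Summing over $\JJ$ proves \eqref{eq:goal} and the theorem.
\end{proof}

\section{The Gaussian Converse}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound follows from Theorem \ref{thm:main}. For the lower bound, we may assume that $T$ is closed and $\rad(T)=1$.

\smallskip
\emph{Step 1: Extracting one derivative.} We recall a classical argument (compare \cite{AG}). Let $F$ be a polynomial of degree at most $p$ with values in a normed space, and let $G,G_0,\dots,G_k$ be independent standard Gaussian vectors. For $t\in B_2^k$, put
\[
f(t)=\E_{G_0}F\Big(\sum_{j=1}^kt_jG_j+\sqrt{1-\norm t_2^2}\,G_0\Big)-\E F(G).
\]
This is a polynomial in $t$ of degree at most $p$, and its coefficient of $t_1\cdots t_k$ is $(\E\nabla^kF(G))(G_1,\dots,G_k)$. That coefficient is a fixed linear combination of values of $f$. Applying Jensen's inequality to each value, we get for every $Q\ge1$
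\begin{equation}\label{eq:extract}
\big(\E\norm{(\E\nabla^kF(G))(G_1,\dots,G_k)}^Q\big)^{1/Q}\lesssim_p\big(\E\norm{F(G)-\E F(G)}^Q\big)^{1/Q}.
\end{equation}
For $F(A)=(P(Av))_{v\in T}$ and independent copies $A_1,\dots,A_k$ of $A$, this reads
\begin{equation}\label{eq:extract2}
\E\sup_{v\in T}\norm{D_k(v)(A_1v,\dots,A_kv)}\lesssim\E\sup_{v\in T}\norm{P(Av)-\E P(Av)} .
\end{equation}

\smallskip
\emph{Step 2: A comparison for rank-one matrices.} Let $h,h_1,\dots,h_k$ be independent standard Gaussian vectors in $\R^d$. For $x,x'\in\R^N$ and $v,v'\in\R^d$,
\[
\min_\pm\norm[\big]{\norm x_2v\pm\norm{x'}_2v'}_2\le\norm{xv^{\mathsf T}-x'v'^{\mathsf T}}_F .
\]
So the process $xv^{\mathsf T}\mapsto\norm x_2\abs{\ip hv}$ vanishes at $0$ and has subgaussian increments in the Frobenius norm. Talagrand's comparison inequality \cite[Chapter 8]{V} bounds the expected supremum of such a process by a constant times the Gaussian complexity of the index set. Hence, for any bounded set $\Theta$ of pairs,
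\begin{equation}\label{eq:rankone}
\E\sup_{(x,v)\in\Theta}\norm x_2\abs{\ip hv}\lesssim\E\sup_{(x,v)\in\Theta}\abs{\ip x{Av}} .
\end{equation}

\smallskip
\emph{Step 3: Subsets of the sphere.} Let $S\subset S^{d-1}$ be compact and let $D$ be a symmetric $k$-linear map. We claim that
\begin{equation}\label{eq:claim}
\ch D_q\lesssim\E\sup_{v\in S}\norm{D(A_1v,\dots,A_kv)}\quad\text{if }2\le q\lesssim\gamma(S)^2 .
\end{equation}
For $0\le j\le k$, let $D^{(j)}(x_{j+1},\dots,x_k)$ be the supremum of $\norm{D(x_1,\dots,x_k)}$ over unit vectors $x_1,\dots,x_j$. Put
\[
M_j=\E\sup_{v\in S}\ \prod_{l\le j}\abs{\ip{h_l}v}\cdot D^{(j)}(A_{j+1}v,\dots,A_kv).
\]
The right side of \eqref{eq:claim} is $M_0$. In $M_{j-1}$, condition on everything except $A_j$ and write the norm of $E$ as a supremum of linear functionals. Then \eqref{eq:rankone} gives $M_j\lesssim M_{j-1}$. Next, choose $v$ to maximize the product in $M_j$. This choice is independent of the matrices, so
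\[
M_j\ge\E\sup_{v\in S}\prod_{l\le j}\abs{\ip{h_l}v}\cdot\E D^{(j)}(g_{j+1},\dots,g_k).
\]
The first factor is $\gtrsim\gamma(S)^j$. To see this for $j\ge1$, let $\bar h=j^{-1/2}\sum_{l\le j}h_l$, and let $v^*$ maximize $\abs{\ip{\bar h}v}$ over $S$. Given $\bar h$, each $\ip{h_l}{v^*}$ is Gaussian with mean $\ip{\bar h}{v^*}/\sqrt j$ and variance at most $1$. By Jensen's inequality, the factor is at least $\frac12(\gamma(S)/\sqrt j-C_j)_+^j$. It is also at least $(2/\pi)^{j/2}$, and the two bounds together give the assertion.

Finally, Gaussian concentration gives $\norm{\omega(g)}_{L^q}\lesssim\E\omega(g)+\sqrt q\sup_{\norm x_2=1}\omega(x)$ for every seminorm $\omega$. Apply this to $g_1,\dots,g_k$ in turn, move the suprema inside the expectations, and use the symmetry of $D$. We get
\[
\ch D_q\lesssim\sum_{j=0}^kq^{j/2}\,\E D^{(j)}(g_{j+1},\dots,g_k)\lesssim\sum_{j=0}^kM_j\lesssim M_0,
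\]
which is \eqref{eq:claim}.

\smallskip
\emph{Step 4: Conclusion.} If $T\subset S^{d-1}$, then $D_k(v)$ does not depend on $v\in T$, and the lower bound follows from \eqref{eq:extract2} and \eqref{eq:claim}. The comparison with the $q$-th moment of $P(g)-\E P(g)$ follows from \eqref{eq:extract} and from Theorem \ref{thm:main} for a single point.

Now let $T$ be convex with $0\in T$. Fix a unit vector $v_0\in T$ and $\sigma\in[1/4,1/2]$. For every $v\in T$, the segment from $v/4$ to $v/4+3v_0/4$ lies in $T$ and meets $\sigma S^{d-1}$. So the set $S=\sigma^{-1}T\cap S^{d-1}$ satisfies $\sigma\gamma(S)\ge\gamma(T)/4-1$. Also $\gamma(S)\ge\sqrt{2/\pi}$, and hence $\gamma(S)\gtrsim\gamma(T)$. By \eqref{eq:extract2} and \eqref{eq:claim},
\[
\ch{\E\nabla^kP(\sigma g)}_q\lesssim\E\sup_{v\in T}\norm{P(Av)-\E P(Av)} .
\]
The tensor on the left is a polynomial in $\sigma$ of degree at most $p$. Lagrange interpolation extends the bound to all $\sigma\in[0,1]$, and thus to all $D_k(v)$ with $v\in T$.
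\end{proof}

\section{Dependent Samples}

\begin{proof}[Proof of Corollary \ref{cor:ma}]
Assume $\norm\Sigma=1$ and work in the range of $\Sigma$. Write $Y_s=\Sigma^{1/2}Z_s$ and take $T=\Sigma^{1/2}B_2^d$, so that $\rad(T)=1$ and $\gamma(T)\asymp\sqrt r$. Let $b_t$ be the rows of $B$. We apply Corollary \ref{cor:real} to $P(x)=\sum_t\ip{b_t}x^p$ on $\R^n$. Here
\[
D_k(v)=\sum_{t=1}^Nc_t\,b_t^{\otimes k},\qquad c_t=\frac{p!}{(p-k)!}\,\E\ip{b_t}{Av}^{p-k}.
\]
We have $\abs{c_t}\lesssim1$, because $Av$ has independent mean-zero subgaussian coordinates.

Consider first the partitions with one block. For $k=1$, we have $\norm{D_1(v)}_2=\norm{B^{\mathsf T}c}_2\lesssim\sqrt{N\norm R}$, and $D_1(v)=0$ if $p$ is even and $Y$ is symmetric. For $k\ge2$,
\[
\norm{D_k(v)}_F^2\lesssim\sum_{s,t}\abs{R_{st}}^k\le\norm R_F^2 .
\]

Now let $\JJ$ have $l\ge2$ blocks. Take a block of size $j$ and a unit vector $u\in(\R^n)^{\otimes j}$, and set $a_t=\ip{b_t^{\otimes j}}u$. View $u$ as an $n^{j-1}\times n$ matrix with singular values $\sigma_i$ and right singular vectors $w_i$. Then $a_t^2\le\sum_i\sigma_i^2\ip{b_t}{w_i}^2$ and $\sum_i\sigma_i^2=1$. By convexity, $\norm a_2^2\le\norm R$ and $\norm a_p\le\norm B_{2\to p}$. The inequality between arithmetic and geometric means, together with $x^l\le x^2+x^p$ for $x\ge0$, now gives
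\[
r^{l/2}\norm{D_k(v)}_\JJ\lesssim\sup_a\sum_t\abs{\sqrt r\,a_t}^l\le r\norm R+r^{p/2}\norm B_{2\to p}^p .
\]
This proves the upper bounds.

Let $Y$ be Gaussian and $p$ even, and take a unit vector $v\in T$. Then $D_2(v)$ is a positive multiple of $B^{\mathsf T}B$, whose two partition norms are $\norm R_F$ and $\norm R$. The norm of $D_p(v)$ for the partition into singletons is at least $\norm B_{2\to p}^p$. The reverse inequality in Corollary \ref{cor:real} gives the lower bound.
\end{proof}

To get \eqref{eq:long}, note that $\norm R\asymp N^{1-\alpha}$ and $\norm R_F\asymp\sqrt N+N^{1-\alpha}$. With $p'=p/(p-1)$, we also have $\norm B_{2\to p}^p=\norm R_{p'\to p}^{p/2}\asymp1+N^{1-\alpha p/2}$. Here the upper bound is Young's convolution inequality, and the lower bound follows by testing on a coordinate vector and a constant vector.

In Theorem \ref{thm:cc} we cannot symmetrize. The role of the random signs is taken by the following known consequence of convex concentration (compare \cite{A,AS}), whose proof is recalled in Appendix \ref{app}.

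\begin{lemma}\label{lem:convex}
If $A$ has convex concentration with parameter $\tau$, then every convex $C^1$ function $\Psi$ satisfies, for all $Q\ge1$,
\[
\norm{\Psi(A)-\E\Psi(A)}_{L^Q}\lesssim\sqrt{\tau Q}\,\norm[\big]{\norm{\nabla\Psi(A)}_F}_{L^{4Q}} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cc}]
We may assume that $T$ is finite, $0\in T$ and $\rad(T)=1$. Put $q=q(T)$ and $m=2p-2$, and use the chains of Lemma \ref{lem:chain} with $b=4p$.

\smallskip
\emph{Step 1: A uniform bound on $\norm{Av}_m$.} Fix $e\in B_2^d$ and let $y=Ae$. For a large enough $C=C(K,p)$, the Euclidean distance $\Delta_e$ from $y$ to $\{x:\norm x_m\le CN^{1/m}\}$ vanishes with probability at least $1/2$. It is a convex $1$-Lipschitz function of $A$, so $\norm{\Delta_e}_{\psi_2}\lesssim\sqrt\tau$. Writing $y$ as the nearest point of this set plus a remainder, we get for every $L>0$
\begin{equation}\label{eq:clip}
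\sum_i\min\{\abs{y_i},L\}^m\lesssim N+L^{m-2}\Delta_e^2 .
\end{equation}
For $t\ge1$ and $L=C\sqrt t$, we have $\E\sum_i\abs{y_i}^m\one_{\{\abs{y_i}>L\}}\lesssim Ne^{-t}$. By Markov's inequality and \eqref{eq:clip}, $\norm y_m^m\lesssim N+\tau t^{m/2}$ with probability at least $1-3e^{-t}$. So the $L^Q$ norm of $\norm y_m$ is $\lesssim N^{1/m}+\tau^{1/m}\sqrt Q$ for all $Q\ge1$. Apply this to the direction of each link and sum along the chains. Lemma \ref{lem:chain} gives
\begin{equation}\label{eq:Phi2}
\Phi\coloneqq\sup_{v\in T}\norm{Av}_m^{p-1},\qquad\norm\Phi_{L^2}\lesssim\sqrt N+\sqrt\tau\,q^{(p-1)/2}.
\end{equation}

\smallskip
\emph{Step 2: Splitting the links.} Fix a link $(u,u')$ of level $s$. Put $\delta=\norm{u'-u}_2\le2$, $e=(u'-u)/\delta$, $Q=b2^s$ and $\kappa=\tau2^s$. Let
\[
z_i=(\ip{Z_i}u,\ip{Z_i}e)\in\R^2,\quad\rho_i=\norm{z_i}_2,\quad F(x,y)=\frac{(x+\delta y)^p-x^p}\delta .
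\]
The increment of our process along the link is $\delta\sum_i(F(z_i)-\E F(z_i))$. The polynomial $F$ is homogeneous of degree $p$ and has bounded coefficients. The map $A\mapsto(z_i)_i$ is linear and $\sqrt2$-Lipschitz.

Let $\theta=C\sqrt{\ln(eN/\kappa)}$ if $\kappa<N$, and $\theta=0$ otherwise. For large enough $C$,
\begin{equation}\label{eq:theta}
\E\sum_i(\rho_i^2+\rho_i^p)\one_{\{\rho_i>\theta/2\}}\lesssim\min\{\kappa,N\}.
\end{equation}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $F_1(z)=F(z)\chi(\norm z_2/\theta)$, with $F_1=0$ if $\theta=0$, and $F_2=F-F_1$.

\smallskip
\emph{Step 3: The large coordinates.} We have
\[
\abs{F_2(z_i)}\lesssim(\rho_i-\theta/2)_+\big(\abs{\ip{Z_i}u}^{p-1}+\abs{\ip{Z_i}{u'}}^{p-1}\big).
\]
The function $\Delta=(\sum_i(\rho_i-\theta/2)_+^2)^{1/2}$ is convex and $\sqrt2$-Lipschitz in $A$, and $\E\Delta\lesssim\sqrt\kappa$ by \eqref{eq:theta}. The Cauchy--Schwarz inequality, convex concentration and \eqref{eq:theta} give, respectively,
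\begin{equation}\label{eq:F2}
\sum_i\abs{F_2(z_i)}\lesssim\Delta\Phi,\qquad\norm\Delta_{L^Q}\lesssim\sqrt\kappa,\qquad\E\sum_i\abs{F_2(z_i)}\lesssim\sqrt{\kappa N}.
\end{equation}

\smallskip
\emph{Step 4: The small coordinates.} Suppose $\theta>0$. Let $H(z)=\phi(\norm z_2)$, where $\phi(t)=t^p$ on $[0,2\theta]$ and $\phi$ continues along its tangent line after that. The function $H$ is convex and $C^1$. On the disc of radius $2\theta$, which contains the support of $F_1$, we have $\nabla^2H(z)\succeq p\norm z_2^{p-2}I$ and $\norm{\nabla^2F_1(z)}\lesssim\norm z_2^{p-2}$. So $F_1+C_pH$ is convex for a large enough $C_p$. The gradients of $F_1$ and $H$ have length $\lesssim\min\{\norm z_2,\theta\}^{p-1}$.

Thus $\sum_iF_1(z_i)$ is a difference of two convex $C^1$ functions of $A$. By \eqref{eq:clip}, the gradient of each has norm
\[
\lesssim\Big(\sum_i\min\{\rho_i,\theta\}^m\Big)^{1/2}\lesssim\sqrt N+\theta^{p-2}(\Delta_u+\Delta_e).
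\]
The $L^{4Q}$ norm of the right side is $\lesssim\sqrt N+\theta^{p-2}\sqrt\kappa\lesssim\sqrt N$, by the choice of $\theta$. Lemma \ref{lem:convex} yields
\begin{equation}\label{eq:F1}
\norm[\Big]{\sum_i\big(F_1(z_i)-\E F_1(z_i)\big)}_{L^Q}\lesssim\sqrt{\kappa N}.
\end{equation}

\smallskip
\emph{Step 5: Summing the links.} By \eqref{eq:F2}, \eqref{eq:F1} and Lemma \ref{lem:chain}, there is a random variable $U$ with $\norm U_{L^2}\lesssim1$ such that the increment along every link of level $s$ is at most $U\delta\sqrt{\tau2^s}\,(\sqrt N+\Phi)$ in absolute value. By \eqref{eq:length} and \eqref{eq:Phi2}, the expected supremum is
\[
\lesssim\sqrt{\tau q}\;\E\,U(\sqrt N+\Phi)\lesssim\sqrt{\tau qN}+\tau q^{p/2}.
\]
Since $q\asymp\gamma(T)^2$, the proof is complete.
\end{proof}

\section{Remarks}

In Theorem \ref{thm:main}, the identical distribution of the rows is what allowed us to freeze the coefficients, and it cannot be dropped. To see this, take rows $Z_i=\xi_ie_0$ with independent $\xi_i\sim N(0,1)$, and deterministic rows $Z_{ij}=e_i$, for $i\le n$ and $j\le M$. Let
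\[
P(x)=\frac1M\sum_{i,j}x_ix_{ij},\qquad T=\big\{e_0+(\ln n)^{-1/2}e_i:\ i\le n\big\}.
\]
Then $q(T)\asymp\rad(T)\asymp1$. For $q=q(T)$, the left side of \eqref{eq:main} is of order one, while the right side is $\lesssim(\ln n)^{-1/2}+\sqrt{n/M}$.

Proposition \ref{prop:powers} also holds for real $m\ge1$, with $\abs{Av}^m$ in place of $(Av)^m$. The only property of the vector $h$ in \eqref{eq:link} that we used is $\abs h\lesssim_m\abs{Au}^{m-1}+\abs{Au'}^{m-1}$. We have not tried to optimize the dependence of any constant on $K$ or $p$.

\appendix
\section{Proofs of the Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
The majorizing measure theorem \cite{T} provides sets $T_s\subset T$ with $\abs{T_s}\le2^{2^s}$ and $\sum_s2^{s/2}\operatorname{dist}(v,T_s)\lesssim\gamma(T)$ for all $v\in T$. We may take $T_s=T$ for large $s$. For $s>s_0$, let $\pi_sv$ be a point of $T_s$ nearest to $v$. The term $s=s_0$ of \eqref{eq:length} is at most $\sqrt2$, and the other terms sum to $\lesssim\gamma(T)/\sqrt q\le1$.

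There are at most $2^{3\cdot2^s}$ links of level $s$. For $t\ge4$, Markov's inequality shows that the maximum exceeds $t$ with probability at most
\[
\sum_{s\ge s_0}2^{3\cdot2^s}t^{-b2^s}\le2(2/t)^{bq}.
\]
Integrating, its moment of order $bq/2$ is at most $4^{bq/2}+2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
(a) Choose $w$ with $\ip wx=\omega(x)$ and $\abs{\ip w\cdot}\le\omega$. Then $\sqrt q\,\norm w_2\lesssim\norm{\ip wg}_{L^q}\le\norm{\omega(g)}_{L^q}$.

(b) Let $\Gamma=g_1\cdots g_m$, and let $\xi\sim N(0,1)$. For $t\ge0$ and a large enough $C_m$,
\[
\PP\{\abs{\Gamma_i}>t\}\ge\PP\{\abs\xi>t^{1/m}\}^m\ge\PP\{\abs\xi^j>C_m(1+t)\}.
\]
So we can couple the vectors in such a way that $\abs g^j\le C_m(\one+\abs\Gamma)$. The seminorm $\bar\omega(x)=(\E_\eps\omega(\eps x)^q)^{1/q}$ is monotone, and $\bar\omega(\one)\lesssim_m\E\bar\omega(\abs\Gamma)$ by Jensen's inequality. Therefore
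\[
\norm{\omega(\eps\abs g^j)}_{L^q}=\norm{\bar\omega(\abs g^j)}_{L^q}\lesssim_m\norm{\bar\omega(\abs\Gamma)}_{L^q}=\norm{\omega(\Gamma)}_{L^q}.
\]

(c) Comparing tails in the same way, we can couple $y$ with $g$ so that $\abs y\le C_0K(\one+\abs g)$. Let $g'$ be the point of $\{\omega\le2\E\omega(g)\}$ nearest to $g$, and let $g''=g-g'$. This set has Gaussian measure at least $1/2$, so $\norm{g''}_2$ has bounded $\psi_2$ norm by Gaussian concentration. For some $a\in[-1,1]^N$,
\[
y=C_0K\,a(\one+\abs{g'})+C_0K\,a\abs{g''}.
\]
By monotonicity and Jensen's inequality, $\omega(\one)\lesssim\E\omega(g)$, so the first summand has seminorm $\lesssim K\,\E\omega(g)$. The second has Euclidean norm at most $C_0K\norm{g''}_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Let $L$ be the $L^{4Q}$ norm of $\norm{\nabla\Psi(A)}_F$. For $j\ge1$ let $\Omega_j=\{\norm{\nabla\Psi}_F\le2^jL\}$, and let $\Omega_0=\emptyset$. Then $\PP\{A\notin\Omega_j\}\le2^{-4Qj}$ for all $j\ge0$. For $j\ge1$, let $\Psi_j$ be the supremum of the affine functions tangent to $\Psi$ at points of $\Omega_j$. It is convex, $2^jL$-Lipschitz, and equal to $\Psi$ on $\Omega_j$.

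Let $\mu$ be a median of $\Psi(A)$. Each of the events $\Psi_j(A)\ge\mu$ and $\Psi_j(A)\le\mu$ has probability at least $1/4$. Convex concentration then gives $\norm{\Psi_j(A)-\mu}_{\psi_2}\lesssim\sqrt\tau\,2^jL$. By H\"older's inequality,
\begin{align*}
\norm{\Psi(A)-\mu}_{L^Q}&\le\sum_{j\ge1}\norm{\Psi_j(A)-\mu}_{L^{2Q}}\,\PP\{A\notin\Omega_{j-1}\}^{1/(2Q)}\\
&\lesssim\sqrt{\tau Q}\,L\sum_{j\ge1}2^{j}4^{1-j}\lesssim\sqrt{\tau Q}\,L.
\end{align*}
Replacing the median by the mean costs a factor of at most two.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AV} P.~Abdalla and R.~Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. arXiv:2506.09333, 2025.
\bibitem{A} R.~Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015.
\bibitem{AS} R.~Adamczak and M.~Strzelecki. On the convex Poincar\'e inequality and weak transportation inequalities. \emph{Bernoulli} 25, 2019.
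\bibitem{AW} R.~Adamczak and P.~Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{ACS} O.~Al-Ghattas, J.~Chen and D.~Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.
\bibitem{AG} M.~Arcones and E.~Gin\'e. On decoupling, series expansions, and tail behavior of chaos processes. \emph{J. Theoret. Probab.} 6, 1993.
\bibitem{CS} J.~Chen and D.~Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084, 2026.
\bibitem{DG} V.~de la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{HL} F.~Han and Y.~Li. Moment bounds for large autocovariance matrices under dependence. \emph{J. Theoret. Probab.} 33, 2020.
\bibitem{JLPY} H.~Jeong, X.~Li, Y.~Plan and \"O.~Y{\i}lmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. \emph{Comm. Pure Appl. Math.} 75, 2022.
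\bibitem{KMR} F.~Krahmer, S.~Mendelson and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 2014.
\bibitem{L} R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34, 2006.
\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
\bibitem{M} S.~Mendelson. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{NAI} S.~Nakakita, P.~Alquier and M.~Imaizumi. Dimension-free bounds for sums of dependent matrices and operators with heavy-tailed distributions. \emph{Electron. J. Stat.} 18, 2024.
\bibitem{ORT} R.~I.~Oliveira, Z.~F.~Rico and P.~Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675, 2026.
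\bibitem{T} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, second edition. Springer, 2021.
\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
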